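# One Core Set for All Maximum Margin Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Maximum margin discriminant analysis (MMDA) extracts orthogonal features by solving one support vector problem per feature. Tsang, Kocsor, and Kwok recast each problem as a constrained minimum enclosing ball problem and showed that it has a core set of size $2/\epsilon$. The order $1/\epsilon$ is optimal for one feature, and existing bounds charge it again for every further feature. We show that $s$ features can share one core set of size $O(\min\{s/\epsilon,\epsilon^{-4/3}\})$, with the same $(1+\epsilon)^2$ guarantee for each of them. The size is thus bounded independently of the number of features, the number of patterns, and the dimension. A greedy algorithm finds this core set, and we prove a matching lower bound. We also obtain matching bounds when the error is measured relative to the MMDA objective itself. Finally, we show that the original algorithm needs $(4+o(1))/\epsilon$ iterations in the worst case on a general constrained ball problem, twice the number previously stated.**

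***Index Terms*—Core sets, core vector machines, feature extraction, lower bounds, minimum enclosing ball.**

## I. Introduction

A KERNEL feature extractor is expensive mainly because of the training patterns on which its features are built. Each such pattern costs a column of the kernel matrix during training and a kernel evaluation for every test input. It is therefore natural to ask how many patterns a whole family of features requires.

We study this question for maximum margin discriminant analysis (MMDA) [2]. MMDA trains a sequence of support vector machines (SVMs), each with a weight vector orthogonal to the preceding ones. Tsang, Kocsor, and Kwok [1] scaled it up with the core vector machine (CVM) [3], by writing each SVM as a minimum enclosing ball (MEB) problem with a constrained center. Their main theorem provides $2/\epsilon$ patterns whose constrained center is within $1+\epsilon$ times the optimal radius of every pattern. Applied to $s$ features, it gives $2s/\epsilon$ core vectors.

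A single problem of this kind is well understood. Core sets for balls were introduced in [4] and reduced to size $2/\epsilon$ in [5]. Sharp sizes, of order $1/\epsilon$, are given in [6] and [7]. Frank–Wolfe methods attain this order with cheap iterations [8], [9]. For relative error in the margin, the optimal size is $\Theta(E/\epsilon)$, where $E$ is the squared ratio of the data radius to the margin [8], [10], [11]. Later work has reduced the running time for one instance [12]–[14] and settled the one-pass streaming approximation ratio [15], [16]. As far as we know, the best bounds available for $s$ MMDA features remain $O(s/\epsilon)$ and $O(sE/\epsilon)$, obtained by treating the features separately.

In this paper, we determine the optimal order of the total core-set size under both criteria (Table I). The algorithm passes its solution from one feature to the next. The main step in its analysis shows that the orthogonality of the features forces the constrained radii to approach a limit at the rate $1/s^2$, so that late features can add few core vectors.

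**TABLE I. Total number of core vectors for $s$ features**

| Error criterion | Earlier bound | This paper |
|---|---|---|
| Radius of the ball, as in [1] | $O(s/\epsilon)$ [1], [8] | $\Theta\big(\epsilon^{-1}\min\{s,\epsilon^{-1/3}\}\big)$ |
| MMDA objective | $O(sE/\epsilon)$ [8], [10], [11] | $\Theta\big((E/\epsilon)\min\{s,\ 1/\epsilon,\ (E/\epsilon)^{1/3}\}\big)$ |

Sections II and III recall MMDA and its ball formulation. Section IV gives the algorithm and the upper bounds, Section V gives the lower bounds, and Section VI concludes. The proofs are in Appendices I–V. We write $'$ for the transpose and assume $0<\epsilon\le 1/2$.

## II. Maximum Margin Discriminant Analysis

Consider $m\ge2$ patterns $(\mathbf x_i,y_i)$ with $y_i=\pm1$, a feature map $\varphi$, and a parameter $C>0$. At *stage* $q$, the orthonormal features $\mathbf u_1,\dots,\mathbf u_{q-1}$ are known, and MMDA solves

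$$
\begin{aligned}
J_q=\min\ &\|\mathbf w\|^2+b^2+C\sum_i\xi_i^2\\
\text{s.t. }\ &y_i(\mathbf w'\varphi(\mathbf x_i)+b)\ge1-\xi_i\quad(i\le m),\qquad \mathbf u_k'\mathbf w=0\quad(k<q).
\end{aligned}\tag{1}
$$

The next feature is $\mathbf u_q=\mathbf w/\|\mathbf w\|$. Extraction ends if $\mathbf w=\mathbf 0$. As in [1], when the stages are solved approximately, the constraints in (1) refer to the features actually computed.

Define

$$
\mathbf z_i=(\mathbf a_i,\mathbf n_i),\qquad \mathbf a_i=y_i\varphi(\mathbf x_i),\qquad \mathbf n_i=(y_i,\ y_i\mathbf e_i/\sqrt C),
$$

where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^m$, and let $\kappa=\max_i\|\mathbf a_i\|^2$. We call $\mathbf c=(\mathbf w,\mathbf v)$ *admissible* at stage $q$ if $\mathbf w$ is orthogonal to $\mathbf u_1,\dots,\mathbf u_{q-1}$. Let $\mathbf P_q$ be the orthogonal projection onto the admissible vectors. Problem (1) asks for the shortest admissible vector whose inner product with every $\mathbf z_i$ is at least one.

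The values $J_q$ are nondecreasing. They are at most $J_\infty$, the value of (1) under the constraint $\mathbf w=\mathbf 0$.

## III. Core Vector Machines

### A. Constrained MEB Problem

Following [1], fix $\eta\ge\kappa+1+1/C$ and append to $\mathbf z_i$ the coordinate $\delta_i=(\eta-\|\mathbf z_i\|^2)^{1/2}$. The center must have the form $(\mathbf c,0)$ with $\mathbf c$ admissible. Its squared distance to pattern $i$ is

$$
F_i(\mathbf c)=\eta+\|\mathbf c\|^2-2\mathbf c'\mathbf z_i .
$$

Put $F=\max_iF_i$, and let $r_q^2$ be the minimum of $F$ over admissible vectors.

For a set $\mathcal S$ of patterns, let $K_q(\mathcal S)=\mathbf P_q\operatorname{conv}\{\mathbf z_i:i\in\mathcal S\}$. Write its shortest vector as $\mathbf c^*=\mathbf P_q\sum_i\pi_i\mathbf z_i$ with convex weights $\pi_i$. This vector is characterized by $\mathbf z_i'\mathbf c^*\ge\|\mathbf c^*\|^2$ for $i\in\mathcal S$. Every admissible $\mathbf c$ satisfies

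$$
\sum_i\pi_iF_i(\mathbf c)=\eta-\|\mathbf c^*\|^2+\|\mathbf c-\mathbf c^*\|^2. \tag{2}
$$

Hence the constrained MEB of $\mathcal S$ has center $\mathbf c^*$ and squared radius $\eta-\|\mathbf c^*\|^2$.

When $\mathcal S$ is the whole training set, $\mathbf c^*/\|\mathbf c^*\|^2$ is feasible for (1). It is optimal because every feasible vector has inner product at least one with $\mathbf c^*$. Thus $J_q=1/\|\mathbf c^*\|^2$ and $r_q^2=\eta-1/J_q$. In the same way, $V_\infty:=1/J_\infty$ is the least squared norm in $\operatorname{conv}\{\mathbf n_i\}$.

### B. Two Measures of Accuracy

For $\mathbf c\in K_q(\mathcal S)$, write

$$
V=\|\mathbf c\|^2,\qquad \rho=\min_{i\le m}\mathbf c'\mathbf z_i,\qquad R^2=\eta-V,\qquad D^2=F(\mathbf c)=\eta+V-2\rho .
$$

Then $V\ge1/J_q\ge V_\infty>0$ and $R\le r_q\le D$.

We call $\mathbf c$ *ball-accurate* if $D\le(1+\epsilon)r_q$. This is the guarantee of [1]. We call it *margin-accurate* if $\rho>0$ and $V/\rho^2\le(1+\epsilon)^2J_q$. In that case $\mathbf c/\rho$ is feasible for (1) and within a factor $(1+\epsilon)^2$ of the optimum. The second notion is the more informative one when the margin is small. The two properties are certified, respectively, by the tests

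$$
\text{(B)}\quad D\le(1+\epsilon)R,\qquad\qquad \text{(M)}\quad V\le(1+\epsilon)\rho .
$$

## IV. Sharing the Core Set Among Features

### A. Proposed Algorithm

When a center $(\mathbf w,\mathbf v)$ is accepted, the new constraint removes exactly the direction of $\mathbf w$. The projected center $(\mathbf 0,\mathbf v)$ lies in $K_{q+1}(\mathcal S)$, and we start the next stage from it. Within a stage we take standard Frank–Wolfe steps [8], [9].

**Algorithm 1: MMDA with a shared core set**

1. Choose any pattern $i$. Set $\mathcal S=\{i\}$, $\mathbf c=\mathbf z_i$, and $q=1$.
2. Replace $\mathbf c$ by any vector of $K_q(\mathcal S)$ that is no longer than $\mathbf c$.
3. Find a pattern $i$ farthest from $\mathbf c$. If the chosen test, (B) or (M), holds, go to step 5.
4. Add $i$ to $\mathcal S$, set $\mathbf c\leftarrow\mathbf c+\frac{V-\rho}{D^2}(\mathbf P_q\mathbf z_i-\mathbf c)$, and go to step 2.
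5. Accept $\mathbf c_q=\mathbf c=(\mathbf w_q,\mathbf v_q)$. If $\mathbf w_q=\mathbf 0$, stop. Otherwise output $\mathbf u_q=\mathbf w_q/\|\mathbf w_q\|$. If $q<s$, set $\mathbf c\leftarrow(\mathbf 0,\mathbf v_q)$, increase $q$, and go to step 2.

The *exact version* always takes the shortest vector in step 2. Its accepted centers are constrained MEB centers of subsets of the data, as in [1]. We call an execution of step 4 an *insertion*, and let $T$ be the number of insertions over all stages. The final core set has at most $T+1$ patterns, and the data are scanned at most $T+s$ times.

### B. Effect of Orthogonality

The quantity $V$ never increases during the run, even between stages. The following property shows that it must fall quickly. Here $V_q$ and $\rho_q$ are the values at the accepted center $\mathbf c_q$.

*Property 1:* Suppose that the first $Q\ge1$ stages output features, and that for some $\beta>0$ and $L\in\mathbb R$,

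$$
2\rho_q-V_q-V_\infty\ge\beta(V_q-L),\qquad q=1,\dots,Q. \tag{3}
$$

Then $\|\mathbf v_Q\|^2\le L+4\kappa/(\beta Q)^2$.

The proof is in Appendix I. It uses orthogonality in the spirit of the classical analysis of conjugate gradient methods for convex functions [17]. For MMDA solved without error, $\rho_q=V_q$, and Property 1 gives

$$
0\le \frac1{J_{Q+1}}-\frac1{J_\infty}\le\frac{4\kappa}{Q^2}
$$

for every kernel and every training set.

### C. Properties of the Proposed Algorithm

*Theorem 1:* With test (B), every accepted center satisfies $R\le r_q\le D\le(1+\epsilon)R$, and

$$
T\le\min\Big\{s\Big(\frac4\epsilon+3\Big),\ \ \frac{8}{\epsilon^{4/3}}+\frac{11}{\epsilon}\Big\}.
$$

In particular, the exact version produces nested sets $\mathcal S_1\subseteq\mathcal S_2\subseteq\cdots$, with $O(\epsilon^{-4/3})$ patterns in total, such that the constrained MEB center of $\mathcal S_q$ is within $(1+\epsilon)r_q$ of every pattern at every stage $q$.

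*Theorem 2:* With test (M), every accepted center is margin-accurate. If $\eta J_q\le E$ at all executed stages, then

$$
T=O\Big(\frac E\epsilon\,\min\Big\{s,\ \frac1\epsilon,\ \Big(\frac E\epsilon\Big)^{1/3}\Big\}\Big),
$$

with an absolute constant.

The proofs are in Appendices II and III. One may always take $E=\eta J_\infty$. For fixed $\epsilon$, Theorem 2 says that all features together need $O(E)$ core vectors, which is already the worst-case order for one feature.

Sharing need not make the iterations more expensive. In step 2, we may minimize over the convex hull of the stage's starting point and the projected patterns inserted during that stage. After the first stage the starting point is $(\mathbf 0,\mathbf v)$, which involves no kernel evaluation. With test (B), a stage has $O(1/\epsilon)$ insertions. In the cost model of [1, App. III], an iteration therefore takes $O(m(1/\epsilon+s)+(1/\epsilon+s)^3)$ time, as it does there. The bound on the number of iterations falls from $O(s/\epsilon)$ to $O(s+\min\{s/\epsilon,\epsilon^{-4/3}\})$. If kernel columns are cached, either version uses $O(m\epsilon^{-4/3})$ kernel evaluations for any number of features.

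## V. Lower Bounds

### A. Total Size of the Core Sets

A *core-set sequence* is a list of subsets $\mathcal S_1,\mathcal S_2,\dots$ in which feature $q$ is obtained from the constrained MEB center of $\mathcal S_q$, given the preceding features. It runs for $s$ stages, or until a center has $\mathbf w=\mathbf 0$. The subsets need not be nested and may be chosen with unlimited computation.

*Theorem 3:* Let $s\ge1$, $\epsilon\le10^{-5}$, and $E\ge35$. Take the linear kernel, $C=1$, and $\eta=7$.

(a) There is a training set on which every core-set sequence with ball-accurate centers satisfies

$$
\Big|\bigcup_q\mathcal S_q\Big|=\Omega\big(\min\{s/\epsilon,\ \epsilon^{-4/3}\}\big).
$$

(b) There is a training set with $\eta J_\infty\le E$ on which every core-set sequence with margin-accurate centers satisfies

$$
\Big|\bigcup_q\mathcal S_q\Big|=\Omega\big((E/\epsilon)\min\{s,\ 1/\epsilon,\ (E/\epsilon)^{1/3}\}\big).
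$$

Thus the core sets of Theorems 1 and 2 have optimal order in all parameters. The construction in Appendix IV starts from the regular simplex, the usual hard instance for one ball [6]. It places many simplices so that extracting each feature makes a new simplex indispensable.

### B. Iterations for One Feature

Theorem 1 allows about $4/\epsilon$ insertions per stage, whereas [1] states that its algorithm converges within $2/\epsilon$ iterations. The existence theorem in [1] compares $D$ with the optimal radius. The stopping test compares $D$ with the smaller radius of the current core set, and this difference costs a factor of two.

*Theorem 4:* Consider the CVM algorithm [1, Alg. 1] on the general constrained MEB problem [1, (19)], in which the $\delta_i$ are arbitrary. Let it start from the first point and break ties by smallest index. As $\epsilon\to0$:

(a) its worst-case number of iterations before stopping is $(4+o(1))/\epsilon$;

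(b) on some instances, none of its first $(2-o(1))/\epsilon$ centers is ball-accurate.

The proof is in Appendix V. Part (b) shows that the constant 2 in the analysis of [1] and [5] is sharp for this algorithm on constrained problems. The existence statement of [1] is unaffected.

## VI. Conclusion

Any number of MMDA features can be extracted from $O(\epsilon^{-4/3})$ core vectors, with the guarantee previously obtained from $2/\epsilon$ core vectors per feature. In the worst case, the total grows linearly for about $\epsilon^{-1/3}$ features and then saturates. A similar law holds for relative error in the MMDA objective. These are worst-case results, and we have not measured the gain on data.

Theorem 3 concerns core sets in the sense of [1], where each feature solves the problem exactly on a subset. We do not know whether general kernel expansions can reach the same accuracy with fewer patterns.

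## Appendix I: Proof of Property 1

Choose $(\bar{\mathbf a},\bar{\mathbf n})\in\operatorname{conv}\{\mathbf z_i\}$ with $\|\bar{\mathbf n}\|^2=V_\infty$. Then $\|\bar{\mathbf a}\|^2\le\kappa$. Put

$$
e_q=V_q-L,\qquad f_q=\|\mathbf v_q\|^2-L=e_q-\|\mathbf w_q\|^2 .
$$

Stage $q+1$ starts from $(\mathbf 0,\mathbf v_q)$, so $e_{q+1}\le f_q\le e_q$. We may assume $f_Q>0$, and then $e_q,f_q>0$ for all $q\le Q$.

By the definition of $\rho_q$, we have $\mathbf w_q'\bar{\mathbf a}+\mathbf v_q'\bar{\mathbf n}\ge\rho_q$. Also $2\mathbf v_q'\bar{\mathbf n}\le V_q+V_\infty$. With (3), these give

$$
2\|\mathbf w_q\|\,\mathbf u_q'\bar{\mathbf a}\ge\beta e_q>0 .
$$

Consequently,

$$
\frac1{f_q}-\frac1{e_q}\ge\frac{\|\mathbf w_q\|^2}{e_q^2}\ge\frac{\beta^2}{4(\mathbf u_q'\bar{\mathbf a})^2}.
$$

Sum over $q$, using $1/e_{q+1}\ge1/f_q$. The features are orthonormal, so $\sum_q(\mathbf u_q'\bar{\mathbf a})^2\le\kappa$. The Cauchy–Schwarz inequality now yields

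$$
\frac1{f_Q}\ge\frac{\beta^2}4\sum_{q=1}^Q\frac1{(\mathbf u_q'\bar{\mathbf a})^2}\ge\frac{\beta^2Q^2}{4\kappa}.\qquad\blacksquare
$$

## Appendix II: Proof of Theorem 1

Accuracy follows from test (B) and $R\le r_q\le D$. For the count, we first recall the standard estimates for one problem [4], [5], [8]. A subscript $+$ denotes a value after an insertion.

*Lemma 1:* Every insertion satisfies

$$
R_+\ge\frac{D^2+R^2}{2D},\qquad\qquad \frac\eta{V_+}-\frac\eta V\ge\Big(1-\frac\rho V\Big)^2. \tag{4}
$$

*Proof:* Let $\gamma=V-\rho=(D^2-R^2)/2$. The step size $\gamma/D^2$ lies in $[0,1/2]$, so the new vector is in $K_q(\mathcal S)$. Since $\mathbf c'\mathbf P_q\mathbf z_i=\rho$ and $\|\mathbf P_q\mathbf z_i-\mathbf c\|\le D$,

$$
V_+\le V-\frac{\gamma^2}{D^2}=\frac{\eta V-\rho^2}{D^2}.
$$

Hence $R_+^2\ge R^2+\gamma^2/D^2=(D^2+R^2)^2/(4D^2)$. Moreover,

$$
\frac1{V_+}-\frac1V\ge\frac{\gamma^2}{V(\eta V-\rho^2)}\ge\frac{\gamma^2}{\eta V^2}.\qquad\blacksquare
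$$

The first bound in (4) increases with $D$ for $D\ge R$. When test (B) fails, it therefore gives $R_+\ge R(1+\epsilon^2/(2+2\epsilon))$. Recall that $R$ never decreases. If it remains in an interval $[R_0,(1+y)R_0]$ with $R_0>0$, the number of insertions is at most

$$
2(1+\epsilon)y/\epsilon^2. \tag{5}
$$

*One stage.* Let $x=1-R/r_q\in[0,1]$. Using $D\ge r_q$ in (4), we get $x_+\le x-x^2/2$. Thus $1/x$ increases by at least $1/2$ per insertion, unless $x$ reaches zero. After $\lceil2/\epsilon\rceil$ insertions, $r_q\le(1+\epsilon)R$. By (5), at most $2/\epsilon+2$ more occur in that stage. Each stage therefore has at most $4/\epsilon+3$ insertions.

*All stages after the $Q$th.* Suppose that stage $Q+1$ is executed. Put

$$
R_\infty^2=\eta-V_\infty,\qquad\beta=(1+\epsilon)^2,\qquad L=\eta-R_\infty^2/\beta .
$$

At an accepted center, test (B) gives

$$
2\rho_q-V_q-V_\infty=R_\infty^2-D^2\ge R_\infty^2-\beta(\eta-V_q)=\beta(V_q-L),
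$$

which is (3). Stage $Q+1$ starts with $R_0^2=\eta-\|\mathbf v_Q\|^2$. Since $\mathbf v_Q\in\operatorname{conv}\{\mathbf n_i\}$, we have $R_0^2\ge\eta-1-1/C\ge\kappa>0$. Property 1 gives

$$
\frac{R_\infty^2}\beta\le R_0^2+\frac{4\kappa}{(\beta Q)^2}\le R_0^2\Big(1+\frac4{(\beta Q)^2}\Big),
$$

and so

$$
R_\infty\le R_0\Big(1+\epsilon+\frac2{(1+\epsilon)^3Q^2}\Big).
$$

Throughout the run, $R\le R_\infty$. By (5), all remaining stages together have at most $2/\epsilon+2+4/(\epsilon Q)^2$ insertions. Thus, whether or not stage $Q+1$ is reached,

$$
T\le Q\Big(\frac4\epsilon+3\Big)+\frac2\epsilon+2+\frac4{\epsilon^2Q^2}.
$$

Taking $Q=\lceil\epsilon^{-1/3}\rceil$ gives $T\le8\epsilon^{-4/3}+6/\epsilon+3\epsilon^{-1/3}+5\le8\epsilon^{-4/3}+11/\epsilon$. $\blacksquare$

## Appendix III: Proof of Theorem 2

Test (M) implies $\rho>0$ and $V/\rho^2\le(1+\epsilon)^2/V\le(1+\epsilon)^2J_q$, which is margin accuracy.

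Let $H=\eta/V$. This quantity never decreases and stays in $[1,E]$. When (M) fails, $1-\rho/V>\epsilon/(1+\epsilon)$. By (4), every insertion raises $H$ by at least $\epsilon^2/4$. As in a perceptron mistake bound [18], it follows that

$$
T\le4E/\epsilon^2 .
$$

*One stage.* We argue as in [8] and [11]. Let $x=1-H/(\eta J_q)$. If $\rho>0$, feasibility of $\mathbf c/\rho$ gives $\rho/V\le\sqrt{1-x}$. The same inequality is trivial if $\rho\le0$. Hence $1-\rho/V\ge x/2$, and (4) gives $x_+\le x-x^2/(4E)$. After $\lceil4E/\epsilon\rceil$ insertions, $x\le\epsilon$. In the rest of the stage $H$ can rise by at most $\epsilon E$, which allows $4E/\epsilon$ further insertions. A stage therefore has at most $9E/\epsilon$ insertions, and $T\le9sE/\epsilon$.

*All stages after the $Q$th.* Put $\beta=(1-\epsilon)/(1+\epsilon)\ge1/3$. Test (M) gives $2\rho_q-V_q\ge\beta V_q$, so (3) holds with $L=V_\infty/\beta$.

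Let $J$ be the value of (1) at the last executed stage, and let $V$ be the value at the start of stage $Q+1$. Then $V_\infty\le1/J\le V$. Since $1/\beta-1\le4\epsilon$ and $\kappa\le\eta$, Property 1 gives

$$
V-\frac1J\le\frac{4\epsilon}J+\frac{36\eta}{Q^2}.
$$

The remaining increase of $H$ is therefore at most

$$
\eta J-\frac\eta V\le\eta J^2\Big(V-\frac1J\Big)\le4\epsilon E+\frac{36E^2}{Q^2}.
$$

It follows that

$$
T\le\frac{9QE}\epsilon+\frac{16E}\epsilon+\frac{144E^2}{\epsilon^2Q^2}.
$$

The choice $Q=\lceil(E/\epsilon)^{1/3}\rceil$ gives $T=O((E/\epsilon)^{4/3})$. $\blacksquare$

## Appendix IV: Proof of Theorem 3

Take positive integers $Q,N_0,N_1$ with $N_1\ge\max\{Q^2,N_0\}$, and let $N=24QN_1$. Put $\sigma_k=1+(k-1)/Q$ for $k\le Q+1$. For $q\le Q$, define

$$
A_q=N_1(1+\sigma_q),\qquad B_q=\sigma_{q+1}A_q,\qquad \omega_q=\Big(\frac{A_q}Q-\frac{B_q^2}N\Big)^{1/2}.
$$

We have $2N_1\le A_q\le3N_1$ and $A_q\le B_q\le2A_q$. Hence $B_q^2/N\le A_q/(2Q)$, and so $\omega_q^2\ge N_1/Q\ge Q$.

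Let $\mathbf g_1,\dots,\mathbf g_Q$ be orthonormal, and set

$$
\mathbf m_0=-\sum_{k}\frac{\sigma_k}{\omega_k}\mathbf g_k,\qquad
\mathbf m_q=\sum_{k<q}\frac{\mathbf g_k}{\omega_k}+\frac{1-B_q/N}{\omega_q}\,\mathbf g_q+\sum_{k>q}\frac{\sigma_k}{\sigma_{q+1}\omega_k}\mathbf g_k .
$$

Every coordinate is at most $2/\sqrt Q$ in absolute value, so these vectors have norm at most 2. The training set has the following groups.

| Group | Size | Label | Mean of the $\mathbf a_i$ |
|---|---|---|---|
| $\mathcal G_-$ | $N_0$ | $-1$ | $\mathbf 0$ |
| $\mathcal G_0$ | $N_1$ | $+1$ | $\mathbf m_0$ |
| $\mathcal G_q$, $1\le q\le Q$ | $N$ | $+1$ | $\mathbf m_q$ |

Give each pattern a further unit vector $\mathbf d_i$, orthogonal to the other $\mathbf d_j$ and to the $\mathbf g_k$. For $i$ in group $\mathcal G$, let $\mathbf a_i$ be the group mean plus $\mathbf d_i-|\mathcal G|^{-1}\sum_{j\in\mathcal G}\mathbf d_j$, and let $\mathbf x_i=y_i\mathbf a_i$. Then $\kappa\le5$, so $\eta=7$ is allowed. Taking $\mathbf w=\mathbf 0$ and $b=1$ in (1) shows that $J_\infty\le1+4N_0\le5N_0$.

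*Lemma 2:* Suppose that $q\le Q$ and the preceding features are $\mathbf g_1,\dots,\mathbf g_{q-1}$. Then the optimal center yields the feature $\mathbf g_q$, and $J_q\ge2N_0$. Its weights $\pi_i$ are supported on $\mathcal G_-\cup\mathcal G_0\cup\mathcal G_q$. On each of these three groups they are constant and sum to at least $1/6$.

*Proof:* Let

$$
t=\frac{1+2N_0}{1+N_0+A_q+B_q}\in(0,1).
$$

Set $\alpha_i$ equal to $2-t$ on $\mathcal G_-$, to $tA_q/N_1$ on $\mathcal G_0$, to $tB_q/N$ on $\mathcal G_q$, and to zero elsewhere. Let $\tilde{\mathbf w}=\mathbf P_q\sum_i\alpha_i\mathbf z_i$.

The $\mathbf d$-components cancel within each group. The vector $A_q\mathbf m_0+B_q\mathbf m_q$ has coordinate zero on $\mathbf g_k$ for $k>q$. Its coordinate on $\mathbf g_q$ is $(B_q-\sigma_qA_q-B_q^2/N)/\omega_q=\omega_q$. Thus the $\mathbf w$-part of $\tilde{\mathbf w}$ is $t\omega_q\mathbf g_q$. Its bias coordinate is

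$$
t(A_q+B_q)-N_0(2-t)=1-t .
$$

Therefore $\tilde{\mathbf w}'\mathbf z_i=t\omega_q\mathbf g_q'\mathbf a_i+y_i(1-t)+\alpha_i$. Substitution shows that this equals 1 on $\mathcal G_-$, on $\mathcal G_0$, and on $\mathcal G_k$ for $k\ge q$. For $1\le k<q$, its value on $\mathcal G_k$ is $t\sigma_q/\sigma_{k+1}+1-t\ge1$.

It follows that $\|\tilde{\mathbf w}\|^2=\sum_i\alpha_i$, and that $\tilde{\mathbf w}/\sum_i\alpha_i$ satisfies the optimality condition of Section III-A. Hence

$$
J_q=\sum_i\alpha_i=1-t+2N_0(2-t)\ge2N_0,\qquad\pi_i=\alpha_i/J_q .
$$

The negative group has weight at least $1/3$. The two positive groups have weight at least $1/2$ together, divided in the ratio $B_q/A_q\in[1,2]$. $\blacksquare$

*Lemma 3:* In the setting of Lemma 2, let $\mathbf c=\mathbf P_q\sum_i\mu_i\mathbf z_i$ with all $\mu_i\ge0$. If $\mu_j=0$ for some $j\in\mathcal G_-\cup\mathcal G_0\cup\mathcal G_q$, then $F(\mathbf c)-r_q^2\ge1/(36N)$.

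*Proof:* Let $\mathcal G$ be the group of $j$, and let $\pi$ be the common optimal weight of its members. By (2),

$$
F(\mathbf c)-r_q^2=\|\mathbf c-\mathbf c^*\|^2+\sum_i\pi_i\big(F(\mathbf c)-F_i(\mathbf c)\big).
$$

The slack coordinates give $\|\mathbf c-\mathbf c^*\|^2\ge\sum_{i\in\mathcal G}(\mu_i-\pi)^2$. For $i\in\mathcal G$, the slack coordinates and the $\mathbf d$-coordinates each contribute $\mu_i-\mu_j$ to $\mathbf c'(\mathbf z_i-\mathbf z_j)$. Hence $F(\mathbf c)-F_i(\mathbf c)\ge F_j(\mathbf c)-F_i(\mathbf c)=4\mu_i$. Since $|\mathcal G|\pi\ge1/6$ and $|\mathcal G|\le N$,

$$
F(\mathbf c)-r_q^2\ge\sum_{i\in\mathcal G}\big[(\mu_i-\pi)^2+4\pi\mu_i\big]\ge|\mathcal G|\pi^2\ge\frac1{36N}.\qquad\blacksquare
$$

To prove the theorem, take $N_0=1$ for (a) and $N_0=\lfloor E/35\rfloor$ for (b). With $\theta=10^{-5}$ and $X=N_0/\epsilon$, let

$$
Q=\big\lfloor\min\{s,\ \theta/\epsilon,\ (\theta X)^{1/3}\}\big\rfloor\ge1,\qquad N_1=\lfloor\theta X/Q\rfloor .
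$$

Then $N_1\ge\max\{Q^2,N_0\}$ and $12\theta X\le N\le24\theta X$. In particular, $1/(36N)>21/X$. In case (b), $\eta J_\infty\le35N_0\le E$.

Suppose inductively that $q\le Q$ and the first $q-1$ features are $\mathbf g_1,\dots,\mathbf g_{q-1}$. Let $\mathbf c$ be the center of $\mathcal S_q$. In case (a), accuracy gives

$$
F(\mathbf c)-r_q^2\le3\epsilon\eta=21/X .
$$

In case (b), it gives

$$
F\Big(\frac\rho V\mathbf c\Big)-r_q^2=\frac1{J_q}-\frac{\rho^2}V\le\frac{2\epsilon}{J_q}\le\frac1X .
$$

In either case, Lemma 3 forces $\mathcal S_q\supseteq\mathcal G_-\cup\mathcal G_0\cup\mathcal G_q$. The optimal center then belongs to $K_q(\mathcal S_q)$, so it equals $\mathbf c$, and feature $q$ is $\mathbf g_q$. This completes the induction.

The union of the core sets contains $\mathcal G_1,\dots,\mathcal G_Q$. Its size is at least $QN=\Omega(X\min\{s,1/\epsilon,X^{1/3}\})$, which proves both parts. $\blacksquare$

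## Appendix V: Proof of Theorem 4

*Upper bound.* As a function of the center, the largest squared distance to the core set is $\|\mathbf c\|^2$ plus a convex function. Hence $R_+^2\ge R^2+\|\mathbf c_+-\mathbf c\|^2$. Also $R_+\ge D-\|\mathbf c_+-\mathbf c\|$. As in [5], these imply the first inequality of (4). The one-stage argument of Appendix II then bounds the number of insertions by $4/\epsilon+3$.

*Rescaling.* Notation from here on is local to this appendix. Let $\lambda=(1+\epsilon)^2-1$. We specify each point by an affine function $\ell_j(\mathbf w)=b_j-\mathbf p_j'\mathbf w$. The point is $(\mathbf p_j,\delta_j)$ with $\delta_j^2=1+\lambda b_j-\|\mathbf p_j\|^2$, and there are no orthogonality constraints. Its squared distance from $(\lambda\mathbf w/2,0)$ is $1+\lambda(\ell_j(\mathbf w)+\lambda\|\mathbf w\|^2/4)$. A core set therefore has squared radius $1+\lambda W$, where

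$$
W=\min\{y+\lambda\|\mathbf w\|^2/4:\ y\ge\ell_j(\mathbf w)\text{ for all }j\text{ in the core set}\}. \tag{6}
$$

At the minimizer, let $v=\max_j\ell_j(\mathbf w)-y$, with the maximum over all points. Let $W^*$ be the value of (6) for the whole set. The algorithm stops exactly when $v\le1+\lambda W$. Its center is ball-accurate exactly when $W+v\le W^*+1+\lambda W^*$.

*The instance.* Fix $L>1$ and $\zeta\in(0,1/2)$. On $[0,L]$, let $g(y)=\max\{1,L-y\}$ for (a), and $g(y)=1+L-y$ for (b). Both functions are nonincreasing, 1-Lipschitz, and at least 1. Choose $M\ge4(L+2)/\zeta$, and then an integer $K\ge4ML/\zeta$. These parameters stay fixed as $\lambda\to0$.

Put $y_k=kL/K$ and $Y_0=L+3$. For $1\le k\le K$, put

$$
Y_k=y_k+\frac{g(y_k)+\zeta}M,\qquad h_k=MY_k-(M-1)Y_{k-1}.
$$

Then $0<Y_1<\dots<Y_K\le L+\zeta/4$. Since $Y_k-Y_{k-1}\le L/K$, also $h_k\le L+\zeta/2$.

Define $\nu_1,\dots,\nu_K$ successively by $\Lambda_k(y_k)=1$, where

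$$
\Lambda_k(y)=\frac{M^2}{2(1-\zeta)^2}\sum_{l=1}^k\nu_l(Y_l-y)_+,\qquad\Lambda_0=0 .
$$

Each $\Lambda_k$ is strictly decreasing where it is positive. Thus $\Lambda_{k-1}(y_k)<1$, and $\nu_k>0$.

The coordinates of $\mathbf w$ are $x_0/\zeta,\dots,x_K/\zeta$, together with one coordinate $t_j$ for each *filler* defined below. The points are listed in this order:

- the starting point, with $\ell=0$;
- *gate* 0, with $\ell=Y_0-x_0/M$;
- blocks $k=1,\dots,K$. Block $k$ has $\lceil\nu_k/\lambda\rceil$ fillers, with $\ell=h_k+(1-1/M)x_{k-1}-(1-\zeta)t_j$, followed by gate $k$, with $\ell=h_k+(1-1/M)x_{k-1}-x_k$.

All $\|\mathbf p_j\|$ are bounded by a constant less than 1, so the $\delta_j$ are real for small $\lambda$. The choice $y=Y_K$, $x_k=M(Y_k-y)$, $t_j=0$ is feasible for all points. Hence $W^*\le L+\zeta/4+O(\lambda)$.

*Lemma 4:* For small $\lambda$ and any prefix of the list, the minimizer of (6) has $x_k=M(Y_k-y)$ for every gate $k$ in the prefix.

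*Proof:* Feasibility and induction give $x_k\ge M(Y_k-y)$. We also have $0\le y\le W^*<Y_0$ and $t_j\ge0$. Suppose that $k$ is the first gate whose constraint is slack. Lowering $x_k$ slightly preserves feasibility, so optimality requires $x_k\le0$. Thus $y>Y_k$ and $k\ge1$. The constraints of the starting point and of the fillers in blocks $1,\dots,k$ are then slack as well.

For small $\tau>0$, lower $y$ by $\tau$ and raise $x_l$ by $M\tau$ for $l<k$. For the gates $l\ge k$ in the prefix, lower $x_l$ by $4^{K+1-l}\tau$. The gates before $k$ remain tight. In each block $l>k$, every $\ell_j$ falls by at least $(4(1-1/M)-1)4^{K+1-l}\tau\ge\tau$. The move is therefore feasible.

The raised variables are bounded above, and the lowered variables are bounded below, independently of $\lambda$. So the derivative of the objective along this move is at most $-1+O(\lambda)<0$, a contradiction. $\blacksquare$

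*The run.* Gate 0 is inserted first, with $v=L+3$. At that time the algorithm cannot stop and its center is not accurate.

Suppose now that the core set is a prefix and the next listed point is in block $k$. By Lemma 4, $y$ minimizes over $y\ge0$ the convex function

$$
\Psi(y)=y+\frac{\lambda M^2}4\Bigg[\sum_{\text{gates}}\frac{(Y_l-y)^2}{\zeta^2}+\sum_{\text{fillers}}\frac{(Y_l-y)_+^2}{(1-\zeta)^2}\Bigg].
$$

The sums run over the prefix, and $l$ is the index of the gate or of the filler's block. On bounded intervals,

$$
1-\Lambda_k(y)-O(\lambda)\le \frac{d\Psi}{dy}\le1-\Lambda_{k-1}(y)+O(\lambda).
$$

It follows that $y_{k-1}-o(1)\le y\le y_k+o(1)$.

Coordinates that do not occur in the prefix are zero. Every remaining point of block $k$ therefore has

$$
\ell=y+M(Y_k-y)\ge y_k+g(y_k)+\zeta-o(1)\ge L+\zeta-o(1). \tag{7}
$$

A point in a later block $l$ has $\ell=h_l\le L+\zeta/2$. Thus the next listed point is the one selected. Moreover, $v=M(Y_k-y)\ge1+\zeta-o(1)$, so the algorithm does not stop. By induction, it inserts the whole list. In case (b), (7) also gives $W+v\ge L+1+\zeta-o(1)$, so no center before the last is ball-accurate.

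*The count.* For $y\in[y_{k-1},y_k]$ we have $\Lambda_k(y)\ge1$. Hence, throughout $[0,L]$,

$$
1\le\frac{M^2}{2(1-\zeta)^2}\sum_{l:\ y_{l-1}\le y}\nu_l(Y_l-y)_+ .
$$

On $[y_{l-1},Y_l]\cap[0,L]$, we have

$$
M(Y_l-y_{l-1})\le g(y_l)+5\zeta/4\le(1+2\zeta)g(y).
$$

Divide the former inequality by $g(y)^2$, integrate, and apply the latter. This gives

$$
\int_0^L\frac{dy}{g(y)^2}\le\frac{(1+2\zeta)^2}{4(1-\zeta)^2}\sum_l\nu_l .
$$

The integral equals $2-1/L$ in case (a) and $1-1/(L+1)$ in case (b). The list has at least $\sum_l\nu_l/\lambda$ points, and $\lambda=(2+o(1))\epsilon$. Since $L$ can be arbitrarily large and $\zeta$ arbitrarily small, the lower bounds $(4-o(1))/\epsilon$ and $(2-o(1))/\epsilon$ follow. $\blacksquare$
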